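\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\F}{\mathbb F}

\title{\LARGE\bf
Generic Local and Global Identifiability Differ
Already in Acyclic Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Hansson proved that a partially excited and partially measured linear
network can be generically locally identifiable without being
generically globally identifiable, whatever positive bound is placed
on its spectral radius. We give a simpler proof using a network with
eight nodes, thirteen independent unknown coefficients, and no directed
cycle. Its spectral radius is always zero, so the bound needs no
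argument. Identification reduces to five two-term linear equations and
one product. These have exactly two solutions for all real or complex
parameters outside the zero set of an explicit polynomial. The
ambiguity therefore holds almost everywhere, on an open set that does
not depend on the bound. We also give a short separate proof of
Hansson's theorem for the twelve-node structure on which it was
originally stated.
\end{abstract}

\begin{keywords}
Network identification, acyclic networks, linear systems.
\end{keywords}

\section{Introduction}\label{sec:intro}

In a linear network, each node signal is a weighted sum of the signals
arriving along the edges of a known directed graph. Some nodes also
receive an external input, and some are measured. The weights are
unknown, and one asks whether the transfer matrix from inputs to
measurements determines them.

The network is globally identifiable if no other admissible weights
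give the same transfer matrix, and locally identifiable if no nearby
ones do. Either property is called generic when the exceptions have
measure zero. Admissibility often includes a bound on the spectral
radius, the largest modulus of an eigenvalue of the weight matrix.

Legat and Hendrickx characterized generic local identifiability by a
rank condition and left open whether it implies the global property
\cite{LH20}. They proved that it does for separable networks
\cite{LH23}. Cheng et al.\ gave sufficient conditions for
identifiability of acyclic networks \cite{CSLV22}. Hansson answered the
general question negatively \cite[Th.~1]{H26a}. His structure has twelve
nodes and forty-two edges and is generically locally identifiable.
Yet, under every positive spectral-radius bound, it has an open set of
real or complex parameters with a second admissible solution.

A revised version \cite{H26b} reaches the same conclusion with two
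structures of six nodes and nine edges. The first of these, based on a
sign change, gives the simplest earlier proof that we know. All of
Hansson's structures contain directed cycles, and his proofs have two
stages. The first inverts the transfer matrix and obtains a second
solution from a quadratic equation. That solution may violate the
bound. The second stage therefore constructs a special family of pairs
converging to a nilpotent matrix, and uses continuity to obtain an open
set of admissible pairs.

Here we remove the second stage and the inversion by using an acyclic
graph. Every parameter vector is then admissible, and the transfer
matrix is a polynomial that can be read from the graph. What remains is
to intersect a line with a hyperbola. Theorem~\ref{thm:main} gives every
conclusion of \cite[Th.~1]{H26a} for a structure with eight nodes and
thirteen edges. It also gives more: almost every admissible vector has
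an admissible alternative. This is false for the twelve-node structure
\cite[Sec.~V-B]{H26a} and for the sign-change structure
\cite[Sec.~III-D]{H26b}.

We share with \cite{H26a,H26b} the use of a quadratic with one known
root. A similar elimination was used for cyclic structural equation
models in \cite{DFS11}. Our graph was suggested by the classical fact
that two lines meet four general lines in complex projective
three-space \cite{KL72}, although the proof does not use that fact.

Section~\ref{sec:setting} fixes the definitions, and
Section~\ref{sec:acyclic} contains the whole counterexample. Because
\cite[Th.~1]{H26a} names a particular graph, Section~\ref{sec:twelve}
proves that statement as well. There we keep Hansson's pair of matrices
but need neither his rational involution nor his count of solutions.
The two proofs are independent. Section~\ref{sec:conclusion} treats
edges with dynamics.

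\section{Network Model and Identifiability}\label{sec:setting}

We use the fixed-frequency model of \cite{LH20,H26a}. Throughout,
\(\F\) is either \(\mathbb R\) or \(\mathbb C\), and \(I_d\) is the
identity matrix of size \(d\).

A \emph{structure} is a directed graph with \(n\) nodes, \(m\) edges,
and no self-loops, together with a set of excited nodes and a set of
measured nodes. A vector \(\theta\in\F^m\) assigns an independent
coefficient to each edge. Entry \((i,j)\) of the matrix \(G(\theta)\)
is the coefficient of the edge from \(j\) to \(i\), or zero if there is
no such edge. The node signals \(w\), inputs \(r\), and measurements
\(y\) satisfy
\begin{equation}\label{eq:network}
 w=G(\theta)w+Br,\qquad y=Cw,
\end{equation}
where \(B\) consists of the columns of \(I_n\) for the excited nodes
and \(C\) of the rows for the measured nodes. On the set \(\Omega\)
where \(I_n-G(\theta)\) is invertible, \(y=\Phi(\theta)r\) with the
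transfer matrix
\[
 \Phi(\theta)=C(I_n-G(\theta))^{-1}B.
\]
With \(\rho\) denoting spectral radius and \(0<\varepsilon\le1\), the
admissible parameters form the open set
\[
 \Omega_\varepsilon=\{\theta\in\F^m:\rho(G(\theta))<\varepsilon\}
 \subseteq\Omega.
\]

An \emph{alternative} to \(\theta\in\Omega_\varepsilon\) is a vector
\(\theta'\in\Omega_\varepsilon\) with \(\theta'\ne\theta\) and
\(\Phi(\theta')=\Phi(\theta)\). We call \(\theta\) \emph{globally
identifiable} if it has no alternative, and \emph{locally identifiable}
if some neighborhood of \(\theta\) contains none. The structure has
either property \emph{generically} in \(\Omega_\varepsilon\) if the
vectors lacking it form a set of Lebesgue measure zero. For this
purpose \(\mathbb C^m\) is regarded as \(\mathbb R^{2m}\). Recall that
the zero set of a nonzero polynomial has measure zero, whereas a
nonempty open set does not.

\section{An Eight-Node Ambiguity With Zero Spectral Radius}
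\label{sec:acyclic}

Arrange eight nodes in the layers \(\{1,2\}\), \(\{3,4\}\),
\(\{5,6\}\), \(\{7,8\}\). Excite the first two layers and measure the
last two. In blocks of size \(2\times2\), let
\begin{equation}\label{eq:G}
 G=\begin{pmatrix}0&0&0&0\\A&0&0&0\\P&X&0&0\\0&Q&D&0\end{pmatrix},
 \qquad
 \begin{aligned}
 A&=\diag(a_1,a_2),\\ X&=\diag(x,0),\\ D&=\diag(d_1,d_2),
 \end{aligned}
\end{equation}
where \(P=(p_{ij})\) and \(Q=(q_{ij})\) are full matrices. The thirteen
edges are drawn in Figure~\ref{fig:graph}. Abbreviate \(p=p_{11}\) and
\(q=q_{11}\).

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Stealth,
 vertex/.style={circle,draw,minimum size=5.5mm,inner sep=1pt},
 lab/.style={fill=white,inner sep=1.5pt,font=\small}]
\node[vertex] (n2) at (0,1.9) {2};
\node[vertex] (n1) at (2.4,1.9) {1};
\node[vertex] (n3) at (4.4,1.9) {3};
\node[vertex] (n4) at (6.8,1.9) {4};
\node[vertex] (n6) at (0,0) {6};
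\node[vertex] (n5) at (2.4,0) {5};
\node[vertex] (n7) at (4.4,0) {7};
\node[vertex] (n8) at (6.8,0) {8};
\draw[->] (n1) -- node[lab] {\(a_1\)} (n3);
\draw[->] (n2) to[bend left=22] node[lab] {\(a_2\)} (n4);
\draw[->] (n5) -- node[lab] {\(d_1\)} (n7);
\draw[->] (n6) to[bend right=22] node[lab] {\(d_2\)} (n8);
\draw[->] (n3) -- node[lab] {\(x\)} (n5);
\draw[->] (n1) -- node[lab] {\(p\)} (n5);
\draw[->] (n2) -- node[lab] {\(p_{22}\)} (n6);
\draw[->] (n2) -- node[lab,pos=0.22] {\(p_{12}\)} (n5);
\draw[->] (n1) -- node[lab,pos=0.22] {\(p_{21}\)} (n6);
\draw[->] (n3) -- node[lab] {\(q\)} (n7);
\draw[->] (n4) -- node[lab] {\(q_{22}\)} (n8);
\draw[->] (n4) -- node[lab,pos=0.22] {\(q_{12}\)} (n7);
\draw[->] (n3) -- node[lab,pos=0.22] {\(q_{21}\)} (n8);
\end{tikzpicture}
\caption{The eight-node structure, with excited nodes above and
measured nodes below. Every edge leads to a node with a larger number.}
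\label{fig:graph}
\end{figure}

Solving \eqref{eq:network} one layer at a time gives
\begin{equation}\label{eq:Phi}
\begin{split}
 \Phi&=\begin{pmatrix}P+XA&X\\DP+QA+DXA&Q+DX\end{pmatrix}\\
 &=\begin{pmatrix}
 u&p_{12}&x&0\\
 p_{21}&p_{22}&0&0\\
 f_{11}&f_{12}&v&q_{12}\\
 f_{21}&f_{22}&q_{21}&q_{22}
 \end{pmatrix},
\end{split}
\end{equation}
where
\begin{equation}\label{eq:entries}
\begin{split}
 u&=p+xa_1,\qquad v=q+xd_1,\\
 f_{11}&=d_1p+qa_1+xa_1d_1,\\
 f_{ij}&=d_ip_{ij}+q_{ij}a_j\quad\text{for }(i,j)\ne(1,1).
\end{split}
\end{equation}
Let \(W\subset\F^{13}\) be defined by
\begin{equation}\label{eq:W}
\begin{split}
 x\,p_{12}p_{21}p_{22}\,q_{12}q_{21}q_{22}&\ne0,\\
 q\,q_{22}p_{12}p_{21}-p\,p_{22}q_{12}q_{21}&\ne0.
\end{split}
\end{equation}
Both polynomials are nonzero, so \(W\) is open and its complement has
measure zero.

\begin{theorem}\label{thm:main}
Let \(\F\) be \(\mathbb R\) or \(\mathbb C\), and let
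\(0<\varepsilon\le1\). For the eight-node structure,
\(\Omega_\varepsilon=\F^{13}\). Every \(\theta\in W\) has exactly one
alternative \(\theta'\), and both \(\theta\) and \(\theta'\) are locally
identifiable. Hence the structure is generically locally identifiable,
but not generically globally identifiable, in \(\Omega_\varepsilon\).
\end{theorem}

\begin{proof}
The matrix \(G\) is strictly lower triangular, so \(\rho(G)=0\) and
\(\Omega_\varepsilon=\F^{13}\). Fix \(\theta\in W\). We determine all
changes of \(\theta\) that preserve \(\Phi\), writing \(\Delta\) for
the change in a coefficient.

The seven coefficients in the first line of \eqref{eq:W} are entries of
\(\Phi\) and cannot change. With these fixed, the five entries
\(u,f_{21},f_{22},f_{12},v\) are linear in the other six coefficients.
They are preserved exactly when, respectively,
\begin{equation}\label{eq:chain}
\begin{gathered}
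 \Delta a_1=-\frac1x\Delta p,\qquad
 \Delta d_2=-\frac{q_{21}}{p_{21}}\Delta a_1,\\
 \Delta a_2=-\frac{p_{22}}{q_{22}}\Delta d_2,\qquad
 \Delta d_1=-\frac{q_{12}}{p_{12}}\Delta a_2,\\
 \Delta q=-x\,\Delta d_1.
\end{gathered}
\end{equation}
Thus \(s=\Delta p\) is free and determines the other changes in turn,
ending with
\[
 \Delta q=-\kappa s,\qquad
 \kappa=\frac{p_{22}q_{12}q_{21}}{q_{22}p_{12}p_{21}}\ne0.
\]

Only \(f_{11}\) remains. By \eqref{eq:entries}, \(xf_{11}=uv-pq\), so
this entry is preserved as well exactly when
\begin{equation}\label{eq:quadratic}
 (p+s)(q-\kappa s)=pq.
\end{equation}
The roots are \(s=0\) and \(s=q/\kappa-p\). Both lie in \(\F\), and
they differ by the second line of \eqref{eq:W}. Exactly two vectors
therefore give the transfer matrix \(\Phi(\theta)\). Each has a
neighborhood that excludes the other, so both are locally identifiable.
The generic statements follow because almost every vector lies in
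\(W\).
\end{proof}

\subsection{An explicit pair with integer coefficients}

Give the seven coefficients that appear as entries of \(\Phi\) the
value one, so that \(\kappa=1\). For \((p,q,a_1,a_2,d_1,d_2)\), take
either
\begin{equation}\label{eq:integer}
 (1,2,2,2,1,1)\quad\text{or}\quad(2,1,1,1,2,2).
\end{equation}
In both cases
\[
 \Phi=\begin{pmatrix}3&1&1&0\\1&1&0&0\\7&3&3&1\\3&3&1&1\end{pmatrix}.
\]
The two choices differ on the edges \(a_i,d_i\), which lie inside the
excited and measured parts. Separability in \cite{LH23} requires such
edges to be known, so the equivalence proved there is not contradicted.

\section{Ambiguity in the Twelve-Node Structure}\label{sec:twelve}

We now turn to the graph of \cite{H26a}. Let
\[
 U=\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix},\qquad V=U+U^T,
\]
so that \(U^T=U^{-1}=U^2\). For real \(t,x>0\), put
\begin{equation}\label{eq:M}
 M(t,x)=\begin{pmatrix}
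 -tU&0&V&-U\\
 xI_3&-tU^T&0&0\\
 0&U^T&U^T&-V\\
 0&-V&I_3&U
 \end{pmatrix}.
\end{equation}
The \emph{twelve-node structure} has one edge for each of the forty-two
nonzero entries of this matrix. Nodes 1--3 and 7--12 are excited, and
nodes 4--12 are measured. We identify \(\theta\in\F^{42}\) with its
network matrix. Reusing the letters \(A,X,D\), we partition that matrix
with groups of three, three, and six nodes:
\[
 G=\begin{pmatrix}A&0&K\\X&D&0\\0&L&J\end{pmatrix}.
\]
Here \(A,X,D\) have the zero patterns of \(U,I_3,U^T\), and \(K,L,J\)
hold the other thirty-three coefficients.

The next statement is \cite[Th.~1]{H26a}. The inverse formula, the pair
of matrices, and the difference coordinates in its proof also come from
that paper. The saving is that the data consist of exactly as many
numbers as there are unknowns. One pair with nonsingular Jacobians then
yields an open set of pairs, without a formula for the alternative.

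\begin{theorem}[Hansson]\label{thm:twelve}
Let \(\F\) be \(\mathbb R\) or \(\mathbb C\), and let
\(0<\varepsilon\le1\). The twelve-node structure is generically locally
identifiable in \(\Omega_\varepsilon\). On some nonempty open set
\(W_\varepsilon\subset\Omega_\varepsilon\), each vector \(\theta\) has
an alternative \(\theta'\in\Omega_\varepsilon\), and both are locally
identifiable. In particular, generic global identifiability fails in
\(\Omega_\varepsilon\).
\end{theorem}

\begin{proof}
Work on the open set \(O\subset\Omega_\varepsilon\) where
\(Z=X^{-1}\) exists. This omits a set of measure zero.

\emph{The data:}
Let \(w_a,w_b,w_c\) be the signals of the three groups. The equation of
the second group gives \(w_a=Z(I_3-D)w_b\). The other two then express
the inputs through the measurements \((w_b,w_c)\). As \(\Phi\) is
square, this shows that
\[
 \Phi^{-1}=\begin{pmatrix}N&-K\\-L&I_6-J\end{pmatrix},\quad
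 N=(I_3-A)Z(I_3-D).
\]
Two points of \(O\) thus have the same \(\Phi\) exactly when they have
the same image under the rational map
\[
 \Psi=(N,K,L,J):O\to\F^{9+33}=\F^{42}.
\]

\emph{The Jacobian:}
Let a dot denote differentiation in a direction with \(\dot\Psi=0\).
Then \(\dot K,\dot L,\dot J\) vanish. The three terms of
\[
 N=(Z+AZD)-AZ-ZD
\]
have the disjoint patterns of \(I_3,U,U^T\), so each has derivative
zero. Differentiating \(Z+(AZ)Z^{-1}(ZD)\) now gives
\(\dot Z=A\dot ZD\). At \(M(t,x)\) this reads
\(\dot Z=t^2U\dot ZU^T\). Conjugation by \(U\) only permutes entries,
so \(t\ne1\) forces \(\dot Z=0\), and then
\(\dot X=\dot A=\dot D=0\). The Jacobian of \(\Psi\) is therefore
nonsingular at \(M(t,x)\) for \(t\ne1\). Its determinant is a nonzero
rational function, so the inverse function theorem gives local
identifiability almost everywhere.

\emph{One admissible pair:}
Suppose \(M(1,1)w=\mu w\) with \(\mu\ne0\), where \(w\) has blocks
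\(w_1,\ldots,w_4\in\mathbb C^3\). Put \(\xi=w_1-w_3\) and
\(\eta=w_2-w_4\). Subtracting block rows of \eqref{eq:M} gives
\[
 \mu\eta=\xi+U\eta,\qquad \mu\xi=-U\xi-U^T\eta=-\mu U\eta.
\]
Hence \(\xi=-U\eta\), and so \(\eta=\xi=0\). The first two block rows
become
\[
 \mu w_2=w_1-U^Tw_2,\qquad \mu w_1=U^Tw_1-Uw_2=\mu U^Tw_2,
\]
which likewise give \(w_1=w_2=0\). Thus \(w=0\), and
\(\rho(M(1,1))=0\). By continuity of \(\rho\), the distinct points
\[
 \theta_1=M(t,1),\qquad \theta_2=M(t^{-1},t^{-2})
\]
lie in \(O\) for some \(t\ne1\) near one. They share \(K,L,J\), and
both have \(N=(1+t^2)I_3+tV\). Hence \(\Psi(\theta_1)=\Psi(\theta_2)\).

\emph{An open set of pairs:}
By the inverse function theorem, \(\theta_1\) and \(\theta_2\) have
disjoint open neighborhoods in \(O\) that \(\Psi\) maps bijectively
onto the same open set. All points of both neighborhoods are locally
identifiable, and each point of the first has an alternative in the
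second. Take the first as \(W_\varepsilon\).
\end{proof}

\section{Dynamic Edges and Conclusions}\label{sec:conclusion}

\subsection{Rational transfer functions}

The solution count in Theorem~\ref{thm:main} uses only addition,
multiplication, and division by nonzero elements. It remains valid when
the thirteen coefficients are rational functions of a frequency
variable \(\lambda\). Every such vector satisfying \eqref{eq:W} shares
its transfer matrix with exactly one other vector of rational
functions. We do not claim that the second vector is always proper or
stable, or that it has the same order as the first.

Stable, strictly proper pairs were given in \cite[Sec.~IV]{H26b} for a
graph with cycles. On the acyclic graph, delays suffice. Take any real
pair from Theorem~\ref{thm:main}, such as \eqref{eq:integer}. Multiply
\(A,X,D\) by \(\lambda^{-1}\), and \(P,Q\) by \(\lambda^{-2}\). Each
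block of \eqref{eq:Phi} is then multiplied by a fixed power of
\(\lambda^{-1}\), so the two transfer matrices still agree. All edge
functions vanish at infinity. Both networks are stable in discrete
time, since \((I_8-G)^{-1}=I_8+G+G^2+G^3\) is a polynomial in
\(\lambda^{-1}\).

\subsection{Conclusions}

The gap between generic local and global identifiability does not
require feedback. On the eight-node graph it comes from the linear
equations \eqref{eq:chain} and the quadratic \eqref{eq:quadratic}, and
no spectral-radius bound can select one of the two solutions. This
graph is smaller than that of \cite[Th.~1]{H26a} and larger than the
cyclic graphs of \cite{H26b}. We have not determined whether a smaller
acyclic example exists.

\end{document}
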